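# Smoothing twice: a short proof for learning DNFs and decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai, Samorodnitsky and Teng proved that, over smoothed product distributions, random examples suffice to PAC-learn DNFs and to agnostically learn decision trees in polynomial time. We give a short, self-contained proof of both statements with one algorithm. Their proof and Feldman's simplification of it each use two searches for heavy Fourier coefficients: a greedy search for the target, and the Kushilevitz-Mansour algorithm for the functions built by the learner. We show that the greedy search can do both jobs, because the learner can smooth the distribution a second time. The algorithm never needs to know or estimate the parameters of the distribution.

## 1 Introduction

No polynomial-time algorithm is known for learning DNFs or decision trees from uniformly random examples. With membership queries, Jackson [8] learned DNFs, and Gopalan, Kalai and Klivans [7] learned decision trees agnostically. Both rely on the Kushilevitz-Mansour (KM) algorithm [13], which uses queries to locate large Fourier coefficients. Kalai, Samorodnitsky and Teng [10] showed that random examples are enough for both problems if they come from a product distribution whose parameters have been slightly perturbed. Our purpose is to simplify the proof of this result.

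The learner sees independent examples $(x,f(x))$, where $f:\{-1,1\}^n\to\{0,1\}$ is unknown and $x$ is drawn from a distribution $\mathcal D$. A hypothesis $h$ is judged by $\mathrm{err}(h)=\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]$. In PAC learning [16] of DNFs, $f$ is a DNF with $s$ terms and we want $\mathrm{err}(h)\le\epsilon$. In agnostic learning [12] of decision trees, $f$ is arbitrary and we want $\mathrm{err}(h)\le\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the least error of a tree with at most $s$ leaves.

### 1.1 Smoothed product distributions

Let $\mathcal D_\mu$ be the product distribution on $\{-1,1\}^n$ with mean $\mu$. The model of [10, 11], inspired by smoothed analysis [14], has a constant $c\in(0,1/2]$. An adversary chooses $f$ and $\bar\mu\in[2c-1,1-2c]^n$. Then $\mu$ is drawn uniformly from $\bar\mu+[-c,c]^n$, and $\mathcal D=\mathcal D_\mu$. Theorems 7 and 9 of [10] solve the two problems in this model in time $\mathrm{poly}(ns/(\epsilon\delta))$, with failure probability at most $\delta$. Theorem 5 below contains both. (The second part of [10], on learning from diversity, concerns a different model and is not treated here.)

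The original proof first finds the heavy coefficients of $f$ with the greedy search of Kalai and Teng [11]. It then runs a separate projected gradient algorithm for each problem. The simplest later proof we know is Feldman's [5], for DNFs. He builds a bounded function with nearly the same low-degree coefficients as $f$ by repeatedly correcting one coefficient and clipping the result (see also Trevisan, Tulsiani and Vadhan [15]). Both proofs need a second search algorithm, an extension of KM to product distributions, in every iteration.

We keep the greedy search and the correct-and-clip iteration. Compared with the proof through [5], there are three savings.

* KM and its extension are no longer needed. They are replaced by an averaging argument (Lemma 3), which is the main new step.
* The analysis of the greedy search iterates a one-variable integral (Lemma 2). It needs neither the continuous Schwartz-Zippel lemma nor the formula for translating coefficients between distributions.
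* One three-line inequality (Lemma 1) covers DNFs and agnostic decision trees together.

The only outside results used are standard Chernoff-Hoeffding bounds. We make no attempt to improve the degree of the polynomial running time.

### 1.2 Overview of the approach

View a function $q$ on the cube as a multilinear polynomial. Up to normalization, its Fourier coefficient on $S$ under $\mathcal D_\mu$ is the mixed partial derivative $\partial_Sq(\mu)$.

**Searching the target.** For the parity $q(x)=\prod_{i\in U}x_i$ and $S\subseteq U$, we have $\partial_Sq(\mu)=\prod_{i\in U\setminus S}\mu_i$. When $\mu$ is random and $|U|=O(\log n)$, all these numbers are likely to be at least $1/\mathrm{poly}(n)$ in magnitude. So $U$ can be found by adding one variable at a time. The same holds for the heavy low-degree coefficients of any bounded function chosen before $\mu$.

**Searching the hypothesis.** To compare an approximation $p$ with $f$, we also need the heavy coefficients of $p$. But $p$ is chosen after $\mu$. It might resemble $\prod_{i\in U}(x_i-\mu_i)$, whose coefficients vanish on every proper subset of $U$.

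The learner therefore draws a fresh random point $\nu$ with mean $\mu$ and searches $p$ there. This is possible because it can label examples of $p$ by itself. Since $\partial_Up$ is multilinear, its average at $\nu$ equals its value at $\mu$, so a coefficient that is heavy at $\mu$ has a noticeable chance of being heavy at $\nu$. An earlier use of learner-chosen product distributions in place of KM is the Bounded Sieve of Bshouty and Feldman [2]. Here no additional search algorithm is required.

#### 1.2.1 One inequality for both problems

Call a DNF *admissible* if $f(x)=1$ whenever $x$ satisfies two or more of its terms. A DNF that computes $f$ is admissible. A decision tree, written with one term per accepting leaf, is admissible for every $f$, because its terms are disjoint.

**Lemma 1.** *Let $g=C_1\vee\dots\vee C_t$ be admissible, let $p:\{-1,1\}^n\to[0,1]$, and let $h=\mathrm I[p\ge1/2]$. Under any distribution,*
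$$\mathrm{err}(h)-\mathrm{err}(g)\le 2\,\mathrm E\big[(f-p)(C_1+\dots+C_t-h)\big].$$

*Proof.*
$$\begin{aligned}
\mathrm{err}(h)-\mathrm{err}(g)&=\mathrm E[(2f-1)(g-h)]&&\text{as } f,g,h\in\{0,1\}\\
&\le 2\,\mathrm E[(f-p)(g-h)]&&\text{as }(2p-1)(g-h)\le0\\
&\le 2\,\mathrm E\big[(f-p)\big(\textstyle\sum_jC_j-h\big)\big]&&\text{as }\textstyle\sum_jC_j\ge g,\text{ with equality if } f=0.\quad\square
\end{aligned}$$

Thus it suffices to make $f-p$ nearly uncorrelated with every term and with $h$. The last step of the proof adapts Lemma 1 of [10]. Testing against one's own thresholded hypothesis comes from agnostic boosting, as in Kalai and Kanade [9] and Feldman [4]. The middle step is also familiar from work on calibration and multiaccuracy [3, 6].

### 1.3 Organization

Section 2 fixes notation and parameters. Section 3 proves one lemma for each of the two smoothings. Section 4 gives the greedy search, and Section 5 gives the learner and the theorem. Routine sampling bounds are in Appendix A.

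## 2 Preliminaries

Let $\epsilon,\delta\in(0,1)$ and $\kappa=c/2$. Set
$$d=\Big\lceil\frac1\kappa\ln\frac{4s}\epsilon\Big\rceil,\qquad L=\Big(\frac4{\kappa^2}\Big)^{d},\qquad\beta=\frac{\epsilon}{12sL},\qquad\alpha=\frac{\delta^2\beta^7}{9L^2}.$$
Since $c$ is constant, $L$, $1/\beta$ and $1/\alpha$ are at most polynomial in $s/(\epsilon\delta)$.

A point $\nu$ is *bounded* if $\nu\in[\kappa-1,1-\kappa]^n$. A *box* is a product of $n$ subintervals of $[\kappa-1,1-\kappa]$, each of length at least $\kappa$. In particular, $\mu$ is uniform in a box.

A set $V\subseteq\{1,\dots,n\}$ is *small* if $|V|\le d$. A *term on $V$* is a function $\mathrm I[x_V=a]$ with $a\in\{-1,1\}^V$. If $V$ is small, such a term has probability at least $(\kappa/2)^d\ge1/L$ under $\mathcal D_\nu$, for every bounded $\nu$. If $V$ is not small, it has probability at most $(1-\kappa)^d\le\epsilon/(4s)$ under $\mathcal D_\mu$, since $|\mu_i|\le1-c$.

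Write $\mathrm E_\nu$ for expectation over $x\sim\mathcal D_\nu$. We identify $q:\{-1,1\}^n\to\mathbb R$ with its multilinear extension, so that $q(\nu)=\mathrm E_\nu[q]$. Let $\partial_Sq$ be the result of differentiating once in each variable of $S$. We call $\partial_Sq(\nu)$ the *coefficient* of $S$ at $\nu$. These are the partially normalized Fourier coefficients of [10, 11]; for the connection with derivatives, see also [1]. The slope of an affine function is half the difference of its values at $1$ and $-1$. This and Taylor's formula give, respectively,
$$\partial_Sq(\nu)=2^{-|S|}\sum_{a\in\{-1,1\}^S}\mathrm E_\nu[q\mid x_S=a]\prod_{i\in S}a_i,\tag{1}$$
$$\mathrm E_\nu[q\mid x_V=a]=\sum_{S\subseteq V}\partial_Sq(\nu)\prod_{i\in S}(a_i-\nu_i).\tag{2}$$

Suppose $|q|\le1$ on the cube and $\nu$ is bounded. By (1), $|\partial_Sq(\nu)|\le1$. The summands of $q(x)=\sum_S\partial_Sq(\nu)\prod_{i\in S}(x_i-\nu_i)$ are orthogonal under $\mathcal D_\nu$, so
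$$\sum_S(\partial_Sq(\nu))^2\prod_{i\in S}(1-\nu_i^2)=\mathrm E_\nu[q^2]\le1.$$
As $1-\nu_i^2\ge\kappa$, for every $\theta>0$ we get
$$\big|\{S\text{ small}:|\partial_Sq(\nu)|\ge\theta\}\big|\le\kappa^{-d}\theta^{-2}.\tag{3}$$

## 3 Coefficients under one and two smoothings

A small set $U$ is *heavy* for $q$ at $\nu$ if $|\partial_Uq(\nu)|\ge\beta$. It is *reachable* for $q$ at $\nu$ if $|\partial_Sq(\nu)|\ge\alpha$ for all $S\subseteq U$. The next lemma is the structural property found in [10, 11]. The use of the moment of order $-1/2$ and the final count are also from there.

**Lemma 2.** *Fix $q:\{-1,1\}^n\to[0,1]$ and let $\nu$ be uniform in a box. With probability at least $1-\delta\beta/3$, every set that is heavy for $q$ at $\nu$ is reachable.*

*Proof.* The average of $|y|^{-1/2}$ over an interval of length $\ell\ge\kappa$ is greatest when the interval is centered at $0$, where it equals $\sqrt{8/\ell}\le3/\kappa$. For $i\notin S$, the coefficient $\partial_Sq(\nu)$ is an affine function of $\nu_i$ with slope $\partial_{S\cup\{i\}}q(\nu)$. Hence, reading $0^{-1/2}$ as $\infty$,
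$$\mathrm E\Big[\,|\partial_Sq(\nu)|^{-1/2}\;\Big|\;(\nu_j)_{j\ne i}\Big]\le\frac3\kappa\,|\partial_{S\cup\{i\}}q(\nu)|^{-1/2}.$$

Let $S\subseteq U$ with $U$ small. Fix the coordinates of $\nu$ outside $U\setminus S$, which determines $\partial_Uq(\nu)$. Integrating the remaining coordinates one at a time bounds the conditional mean of $|\partial_Sq(\nu)|^{-1/2}$ by $(3/\kappa)^{|U\setminus S|}|\partial_Uq(\nu)|^{-1/2}$. By Markov's inequality,
$$\Pr\big[U\text{ is heavy and }|\partial_Sq(\nu)|<\alpha\big]\le(3/\kappa)^{|U\setminus S|}\sqrt{\alpha/\beta}\;\Pr[U\text{ is heavy}].$$
Sum over $S\subseteq U$, using $(1+3/\kappa)^{|U|}\le(4/\kappa)^d$, and then over $U$, using (3). The total is at most $L\alpha^{1/2}\beta^{-5/2}=\delta\beta/3$. $\square$

We now describe the second smoothing. Draw a fresh $z\sim\mathcal D_\mu$ and an independent uniform $\lambda\in[0,1/2]^n$, and put
$$\nu_i=(1-\lambda_i)\mu_i+\lambda_iz_i.$$
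We call $\nu$ a *resmoothing* of $\mu$. A learner holding $z$ and $\lambda$ can sample $\mathcal D_\nu$ without knowing $\mu$ or $\nu$. It takes a fresh $x\sim\mathcal D_\mu$ and, independently for each $i$, overwrites $x_i$ by $z_i$ with probability $\lambda_i$.

**Lemma 3.** *Fix any $\mu\in[c-1,1-c]^n$, any $p:\{-1,1\}^n\to[0,1]$, and a small set $U$ with $|\partial_Up(\mu)|\ge2\beta$. If $\nu$ is a resmoothing of $\mu$, then $U$ is reachable for $p$ at $\nu$ with probability at least $\beta/2$.*

*Proof.* The $\nu_i$ are independent with means $\mu_i$, and $\partial_Up$ is multilinear and at most $1$ in magnitude. Therefore
$$2\beta\le|\partial_Up(\mu)|=\big|\mathrm E[\partial_Up(\nu)]\big|\le\beta+\Pr[U\text{ is heavy for }p\text{ at }\nu].$$
Given $z$, the point $\nu$ is uniform in the product of intervals with opposite corners $\mu$ and $(\mu+z)/2$. This is a box, as both corners are bounded and $|z_i-\mu_i|/2\ge\kappa$. By Lemma 2, $U$ is reachable with probability at least $\beta-\delta\beta/3\ge\beta/2$. $\square$

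## 4 Finding the reachable sets

The search below is the greedy feature construction of [10, 11]. It estimates coefficients through (1), replacing each conditional mean by a sample average. It therefore needs only examples $(x,q(x))$ with $x\sim\mathcal D_\nu$.

> Algorithm **Grow**$(q,\nu)$.
>
> 1. Let $\mathcal S_0=\{\varnothing\}$.
> 2. For $k=1,\dots,d$: for each set $U$ obtained by adding one new element to a member of $\mathcal S_{k-1}$, estimate $\partial_Uq(\nu)$ to within $\alpha/3$. Put $U$ in $\mathcal S_k$ if the estimate has magnitude at least $2\alpha/3$.
> 3. Output $\mathcal S_0\cup\dots\cup\mathcal S_d$.

**Lemma 4.** *Let $q:\{-1,1\}^n\to[0,1]$ and let $\nu$ be bounded. If its estimates have the stated accuracy, Grow outputs every reachable set, and at most $M=1+9L/\alpha^2$ sets in all.*

*Proof.* Subsets of reachable sets are reachable, so the first claim follows by induction on size. Every nonempty set in the output has a coefficient of magnitude at least $\alpha/3$, so the second follows from (3). $\square$

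## 5 Learning DNFs and decision trees

Let $\tau=\beta/L$, $T=\lfloor\tau^{-2}\rfloor+1$ and $R=\lceil(2/\beta)\ln(3T/\delta)\rceil$.

> Algorithm **Fit**.
>
> Input: $n,s,c,\epsilon,\delta$, and examples $(x,f(x))$ with $x\sim\mathcal D_\mu$.
>
> 1. Let $\mathcal F=\mathrm{Grow}(f,\mu)$ and $p=0$.
> 2. Repeat:
>
>    (a) Run $\mathrm{Grow}(p,\nu)$ for $R$ fresh resmoothings $\nu$. Let $\mathcal S$ be the union of $\mathcal F$ and these $R$ outputs.
>
>    (b) Let $h=\mathrm I[p\ge1/2]$. The *tests* are $h$ and all terms on sets in $\mathcal S$. For each test $\phi$, estimate $\mathrm E_\mu[(f-p)\phi]$ to within $\tau$.
>
>    (c) If every estimate in (b) has magnitude at most $2\tau$, output $h$ and stop.
>
>    (d) Otherwise take a test $\phi$ whose estimate has magnitude above $2\tau$, and let $\sigma$ be the sign of that estimate. Replace $p$ by $p+\sigma\tau\phi$, clipped pointwise to $[0,1]$.

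The function $p$ is stored as its list of updates. To compute $p(x)$, replay the list with one running value. When an update uses the test $h$, compare that value with $1/2$.

**Theorem 5.** *For each constant $c\in(0,1/2]$ there is a polynomial $u$ with the following property. Let $n,s\ge1$, $\epsilon,\delta\in(0,1)$, $f:\{-1,1\}^n\to\{0,1\}$ and $\bar\mu\in[2c-1,1-2c]^n$, and let $\mu$ be uniform in $\bar\mu+[-c,c]^n$. Then Fit can be implemented with at most $u(ns/(\epsilon\delta))$ time and examples so that, with probability at least $1-\delta$ over $\mu$, the examples and its own coins,*
$$\mathrm{err}(h)\le\mathrm{err}(g)+\epsilon\quad\text{for every admissible DNF } g \text{ with at most } s \text{ terms.}$$
*In particular:*

*(i) if $f$ is an $s$-term DNF, then $\mathrm{err}(h)\le\epsilon$;*

*(ii) for arbitrary $f$, $\mathrm{err}(h)\le\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the least error of a decision tree with at most $s$ leaves.*

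*Proof.* We analyze an ideal run, in which any estimate that misses its stated accuracy is replaced by the true value. Appendix A shows that the implementation agrees with this run except with probability $\delta/3$.

**Part (a): there are at most $T$ rounds.** An update has $\sigma\,\mathrm E_\mu[(f-p)\phi]\ge\tau$, so
$$\mathrm E_\mu[(f-p-\sigma\tau\phi)^2]\le\mathrm E_\mu[(f-p)^2]-2\tau^2+\tau^2.$$
Clipping cannot increase the distance to $f$. Thus $\mathrm E_\mu[(f-p)^2]$, which starts at most $1$, falls by at least $\tau^2$ with each update.

**Part (b): the final coefficients match.** Call a small set $U$ *mismatched* if $|\partial_U(f-p)(\mu)|>3\beta$. If $\mathcal S$ contains a mismatched set $U$, the algorithm does not stop in that round. Indeed, (1) gives an $a$ with $|\mathrm E_\mu[f-p\mid x_U=a]|>3\beta$. The test $\phi=\mathrm I[x_U=a]$ then has $|\mathrm E_\mu[(f-p)\phi]|>3\beta/L=3\tau$.

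By Lemma 2, except with probability $\delta/3$ over $\mu$, every set heavy for $f$ at $\mu$ is reachable, and so lies in $\mathcal F$. Fix such a $\mu$. Condition on the history before a round in which a mismatched set exists, and fix one such set $U$. There are two cases.

* If $|\partial_Uf(\mu)|\ge\beta$, then $U\in\mathcal F\subseteq\mathcal S$.
* Otherwise $|\partial_Up(\mu)|\ge2\beta$. By Lemmas 3 and 4, $U\notin\mathcal S$ with probability at most $(1-\beta/2)^R\le\delta/(3T)$.

Summing over rounds, the probability of stopping while a mismatched set exists is at most $\delta/3$.

**Part (c): the error is small.** Suppose the algorithm stops with no mismatched set, and let $C=\mathrm I[x_V=a]$ be any term. If $V$ is small, (2) gives
$$|\mathrm E_\mu[(f-p)C]|\le3\beta\sum_{S\subseteq V}2^{|S|}\le3\beta\cdot3^d\le3\beta L=\frac\epsilon{4s}.$$
If $V$ is not small, the same bound holds because $\mathrm E_\mu[C]\le\epsilon/(4s)$. The stopping rule gives $|\mathrm E_\mu[(f-p)h]|\le3\tau\le\epsilon/4$. By Lemma 1, every admissible $g$ with at most $s$ terms satisfies
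$$\mathrm{err}(h)-\mathrm{err}(g)\le2\Big(s\cdot\frac\epsilon{4s}+\frac\epsilon4\Big)=\epsilon.$$

The three failure probabilities add up to $\delta$. For (i), take $g=f$. For (ii), take $g$ to be an optimal tree. That tree may depend on $\mu$, which is harmless because the bound holds for all admissible $g$ at once. $\square$

## 6 Conclusions

The difficulty with iterative algorithms in the smoothed model is that their intermediate hypotheses depend on the perturbation. Since the learner can evaluate those hypotheses, it can examine them under a new perturbation of its own, and multilinearity relates what it finds to the original distribution. One search procedure and one update rule then give both learning theorems. The argument uses the independence of the bits throughout, so it does not address the question in [10] of going beyond product distributions.

## A Analysis of the estimates

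By Lemma 4, each call to Grow in the ideal run makes at most $nM$ estimates, and each round has at most $1+2^d(R+1)M$ tests. By Part (a), the ideal run therefore makes at most
$$Q=(1+TR)\,nM+T\big(1+L(R+1)M\big)$$
estimates. The implementation halts with an arbitrary hypothesis if it would exceed this number.

Let $\eta=\alpha/3$, and note that $\eta\le\tau$. For each estimate use
$$m=\big\lceil8L\eta^{-2}\ln(18LQ/\delta)\big\rceil$$
fresh examples. Every quantity we estimate is either a mean or, by (1), a signed average of at most $2^d\le L$ conditional means. In each case the variable lies in $[-1,1]$ and the conditioning event has probability at least $1/L$.

By the Chernoff bound, such an event occurs at least $m/(2L)$ times, except with probability $e^{-m/(8L)}$. Given that it does, Hoeffding's inequality puts the conditional sample mean within $\eta$ of its true value, except with probability $2e^{-m\eta^2/(4L)}$. So, whatever the history, an estimate is inaccurate with probability at most
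$$3Le^{-m\eta^2/(8L)}\le\frac\delta{6Q}.$$
Hence the ideal run replaces some estimate with probability at most $\delta/6$.

The real numbers $\lambda_i$ serve only as biases for at most $nmQ$ coin tosses. Generating just $b=\lceil\log_2(6nmQ/\delta)\rceil$ binary digits of each changes any one toss with probability at most $2^{-b}$, for a further $\delta/6$ in total.

The implementation thus agrees with the ideal run with probability at least $1-\delta/3$. Its time and number of examples are polynomial in $n$, $m$ and $Q$, and hence in $ns/(\epsilon\delta)$. $\square$
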